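# The Price of an Unknown Prior Mean in Metadata-based Gaussian Bandits: Sharp Horizon Exponents for Two Exchangeable Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

How much is lost by having to learn the prior is a basic question in multi-task bandits. For $N$ Gaussian tasks with $K$ arms, horizon $T$ and $d$ metadata features, Wan, Ge and Song bound this loss by $\tilde O(\sqrt{dNTK}+NK)$ relative to Thompson sampling with the true prior. We compare with a stronger oracle, the Bayes-optimal policy. We fix $K$ and a known positive definite random-effect covariance, and assume bounded prior means, sequential tasks and large $T$. Up to factors $T^{o(1)}$ and $\log N$, we prove the upper bound $d+\sqrt{dN}\,T^{-\alpha}$. The exponent $\alpha>0$ is explicit, and equals $1$ for i.i.d. random effects. For two arms with equal variances and correlation $\rho$, we prove a matching lower bound for all algorithms and all $N\ge d$, with $\alpha=(1+\rho)/(1-\rho)$. In that case the factor $\sqrt{dN}$ is unavoidable against the optimal oracle, but its coefficient decays polynomially in the horizon.

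## 1 Introduction

Multi-armed bandit (MAB) problems often come in large families, with one task for each user, product or patient. Static features of a task, called metadata, help to predict its mean rewards but do not determine them. Wan, Ge and Song [1] describe this by a linear mixed model (LMM) and propose Multi-Task Thompson Sampling (MTTS). Their *multi-task regret* compares an algorithm with Thompson sampling under the true prior (oracle-TS). They analyze a version of MTTS that begins each task with an *alignment period*, in which every arm is pulled once, and obtain the bound $\tilde O(\sqrt{dNTK}+NK)$.

We ask: *how small can the price of not knowing the prior be made?*

Consider a service that chooses between two message templates for each user. An error of size $h$ in the prior mean can hurt in two ways. It can make the service test a template for slightly too long, which should cost about $h^2$. It can also make the service start with the wrong template, which is a first-order loss. However, the starting template matters mainly for users on whom the other template is never tried, and such users become rare as $T$ grows. We show that these two effects determine the rate.

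**Contribution.** Throughout, $K$ is fixed, the random-effect covariance is fixed, known and positive definite, the prior means are bounded, and $T$ is large. Rates in this paragraph omit factors $T^{o(1)}$ and $\log N$. Multi-task upper bounds are for sequential tasks, and all lower bounds are for two exchangeable arms.

First, we show that the Bayes-optimal policy loses at most $h^2+hT^{-\alpha}$ when its prior mean is wrong by $h$, and that no policy can hedge against such an error at a lower cost. Second, we deduce that the minimax excess regret over the Bayes-optimal oracle in the LMM is
$$d+\sqrt{dN}\,T^{-\alpha}.$$
The upper bound also holds for the multi-task regret of [1], and we obtain the analogous rate for Hölder dependence on the metadata. Third, we show that insisting on an alignment period changes the minimax rate to $d+NT^{-\alpha}$.

## 2 Related Work

The closest works compare a meta-learner with a sampling rule that knows the prior. Bastani, Simchi-Levi and Zhu [2] introduced prior alignment, which trades a shift of the prior mean for a shift of the first observations, and [1] adapts it to metadata. Kveton et al. [3] obtain a prior-learning term $\tilde O(K\sqrt N T^2)$. Peleg, Pearl and Meir [4] treat linear bandits with unknown mean and covariance. Apart from dimension factors and a burn-in, their relative regret is $\sqrt N$ times the regret of one task. All four analyses use forced exploration in each task, and none of the bounds decreases with $T$. The hierarchical analyses [5, 6] bound the total Bayes regret, which does not identify the excess over an oracle.

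Guha [7] uses the Bayes-optimal comparator, as we do. For independent arms with finite reward alphabets, he bounds the price of learning the prior by $O(\sqrt N)$, averaged over a meta-prior and with the other parameters fixed. Prior sensitivity is studied in [8, 9]. In particular, [9] gives a bound $O(T^2\varepsilon)$ for Thompson sampling with bounded means and total variation error $\varepsilon$. For Gaussian priors, a direct change of measure and the $O(\log^2T)$ Bayes regret that goes back to Lai [10] give a loss of $hT^{o(1)}$. We improve the linear term by the factor $T^{-\alpha}$, and show that this exponent is optimal for two exchangeable arms.

Besides prior alignment, we borrow Berry's recursion for two-armed bandits [11], tempered likelihood weights [12], and Assouad's method.

## 3 Metadata-based Multi-task MAB with an Optimal Oracle

Task $i\in[N]$ has observed metadata $x_i$, drawn i.i.d., and mean rewards
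$$r_i=f^*(x_i)+\delta_i,\qquad \delta_i\sim\mathcal N(0,\Sigma)\ \text{ independently}.$$
Each task lasts $T$ rounds. Pulling arm $a$ returns $r_{i,a}$ plus independent $\mathcal N(0,\sigma^2)$ noise. The function $f^*$ is unknown, and the LMM of [1] is the case $f^*_a(x)=\phi(x,a)^\top\theta$ with $\theta\in\mathbb R^d$. In the *sequential* setting, each task ends before the next begins.

For a single-task policy $\pi$, define
$$L_\pi=\sum_{t\le T}\big(\max_a r_a-r_{A_t}\big),\qquad \mathcal R(\pi,m)=\mathbb E_mL_\pi,\qquad \mathcal R^*(m)=\min_\pi\mathcal R(\pi,m),$$
where $r\sim\mathcal N(m,\Sigma)$ under $\mathbb E_m$. Let $\pi_m$ be the optimal policy given by backward induction, with ties broken toward the lowest index. A policy is *aligned* if it starts by pulling arms $1,\dots,K$. Let $W(m)$ be the least Bayes regret of an aligned policy.

Write $m_i=f^*(x_i)$, and let $L_i$ be an algorithm's regret on task $i$. Its *excess regret* is
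$$ER=\sum_{i\le N}\mathbb E\big[L_i-\mathcal R^*(m_i)\big].$$
The multi-task regret of [1] satisfies
$$MTR=ER-\sum_{i\le N}\mathbb E\big[\mathcal R(\text{oracle-TS},m_i)-\mathcal R^*(m_i)\big]\le ER.$$
Oracle-TS is strictly suboptimal, since it still randomizes in the last round. For fixed $T$, any algorithm with sublinear $ER$ therefore has $MTR\to-\infty$ as $N\to\infty$. This is why we state lower bounds for $ER$.

## 4 Algorithm: Plug-in Planning

Let $p(H\mid m)$ be the likelihood of the rewards in a task history $H$, with $r\sim\mathcal N(m,\Sigma)$ integrated out.

> **Algorithm 1.** *Input:* a finite class $\mathcal F$ of candidates for $f^*$. For each task $i=1,\dots,N$:
> 1. Form probability weights $w_i(f)\propto\prod_{j<i}p(H_j\mid f(x_j))^{1/2}$ on $\mathcal F$.
> 2. Set $\hat m_i=\sum_f w_i(f)f(x_i)$.
> 3. Run $\pi_{\hat m_i}$ for $T$ rounds and record the history $H_i$.

Every policy $\pi$ has an aligned version $\bar\pi$. It pulls each arm once and then simulates $\pi$ until the $T$ rounds are used, answering the first request for each arm with the stored reward. The *aligned variant* of Algorithm 1 runs $\bar\pi_{\hat m_i}$ in step 3. We use these algorithms to establish rates and make no claim of computational efficiency.

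## 5 Regret Analysis

**Assumption 1.** The parameters $K\ge2$, $\Sigma\succ0$, $\sigma>0$ and $B>0$ are fixed and known. The function $f^*$ and all candidates take values in $\mathcal M=[-B,B]^K$. The horizon satisfies $T\ge T_0(K,\Sigma,\sigma,B)$.

**Assumption 2** (lower bounds only). $K=2$ and $\Sigma=\sigma_1^2\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$ with $|\rho|<1$.

Constants $c,C>0$ depend only on $(K,\Sigma,\sigma,B)$ and may change from line to line. Put $\ell=\sqrt{2\log T}$. We write $X\lesssim X'$ for $X\le e^{C\ell}X'$, so the hidden factor is $T^{o(1)}$ and does not depend on $N$ or $d$.

Let $v_a=1/(\Sigma^{-1})_{aa}$ be the variance of $r_a$ given the other coordinates, and define
$$\alpha=\min_{a\ne b}\frac{v_a}{\operatorname{Var}(r_a-r_b)-v_a}\in(0,\infty),$$
where a zero denominator gives $+\infty$. If $\Sigma=\sigma_1^2I$, then $\alpha=1$. Under Assumption 2, $\alpha=(1+\rho)/(1-\rho)$, and we write $u=(1,-1)^\top$.

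**Theorem 1** (one task).

(a) *Under Assumption 1, for all $m,\hat m\in\mathcal M$,*
$$\mathcal R(\pi_{\hat m},m)-\mathcal R^*(m)\lesssim\|\hat m-m\|^2+T^{-\alpha}\|\hat m-m\|,\qquad W(m)-\mathcal R^*(m)\lesssim T^{-\alpha}.$$

(b) *Under Assumptions 1–2, for every policy $\pi$ and every $0<h\le B$,*
$$\frac12\sum_{\pm}\big[\mathcal R(\pi,\pm hu)-\mathcal R^*(\pm hu)\big]\gtrsim h^2+T^{-\alpha}h,\qquad W(0)-\mathcal R^*(0)\gtrsim T^{-\alpha}.$$

**Theorem 2** (upper bound). *Under Assumption 1, suppose that the tasks are sequential and that some $f\in\mathcal F$ is within $\varepsilon$ of $f^*$ in the supremum norm. Let $\mathcal E=\log|\mathcal F|+N\varepsilon^2$. Then Algorithm 1 satisfies*
$$MTR\le ER\lesssim\mathcal E+T^{-\alpha}\sqrt{N\mathcal E},$$
*and its aligned variant satisfies $ER\lesssim\mathcal E+NT^{-\alpha}$.*

**Theorem 3** (lower bound). *Under Assumptions 1–2, there is $c_0>0$ with the following property. Let the metadata be uniform on $d$ points, and let $0<h\le\min\{B,c_0\sqrt{d/N}\}$. For every algorithm and every fixed order of interactions, some $f^*$ with values in $\{hu,-hu\}$ on these points gives*
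$$ER\gtrsim N\big(h^2+T^{-\alpha}h\big).$$
*If the algorithm is aligned in every task, then $ER\gtrsim NT^{-\alpha}$ at $f^*=0$.*

**Corollary 1** (LMM). *Let $N\ge d$ and $\tilde d=d\log(eN/d)$. Under Assumption 1, for sequential tasks and any feature map, there is an algorithm such that, for every admissible $\theta$,*
$$MTR\le ER\lesssim\tilde d+\sqrt{\tilde dN}\,T^{-\alpha}.$$
*Under Assumptions 1–2, there are unit-norm features and a metadata distribution such that every algorithm has*
$$\sup_\theta ER\gtrsim d+\sqrt{dN}\,T^{-(1+\rho)/(1-\rho)}.$$
*For aligned algorithms, the corresponding bounds are $\tilde d+NT^{-\alpha}$ and $d+NT^{-\alpha}$.*

**Corollary 2** (Hölder metadata). *Under Assumptions 1–2, let the tasks be sequential and let $\beta\in(0,1]$. Over all metadata distributions on $[0,1]^p$ and all $f^*$ with $|f_a^*(x)-f_a^*(x')|\le\|x-x'\|^\beta$, the minimax excess regret is*
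$$N^{\frac{p}{2\beta+p}}+N^{\frac{\beta+p}{2\beta+p}}\,T^{-\alpha}$$
*up to a factor $e^{\pm C\ell}$, where $C$ may also depend on $(\beta,p)$.*

The proofs are in Appendices A–D.

**Discussions.** Table 1 compares the rates. The minimax rate changes form near $N=dT^{2\alpha}$. With fewer tasks, the total price is about $d$. With more, the $\sqrt{dN}$ dependence of [1] appears, but its coefficient is $T^{-\alpha}$ instead of $\sqrt T$. Every exponent in $(0,\infty)$ occurs for some $\rho$, and the exponent does not depend on the noise level $\sigma$.

In Corollary 2, the first term is the cumulative squared error of nonparametric regression. The second is the rate for nonparametric contextual bandits without a margin condition (see [13]), multiplied by $T^{-\alpha}$.

**Table 1.** Rates in the sequential LMM with $K$ and $\Sigma$ fixed, omitting $T^{o(1)}$ and logarithmic factors.

| Algorithms | Oracle | Upper bound | Lower bound (Assumption 2) |
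|---|---|---|---|
| Modified MTTS [1] | TS | $\sqrt{dNT}+N$ | none given |
| Best aligned | Bayes-optimal | $d+NT^{-\alpha}$ | $d+NT^{-\alpha}$ |
| Best overall | Bayes-optimal | $d+\sqrt{dN}\,T^{-\alpha}$ | $d+\sqrt{dN}\,T^{-\alpha}$ |

## 6 Discussion

For two exchangeable Gaussian arms, we have identified the exponents of $N$, $d$ and $T$ in the price of an unknown prior mean. Several questions remain. First, we do not know whether $\alpha$ is sharp for $K\ge3$ or for unequal variances. Second, we have not tracked the dependence on $K$ and $\Sigma$, and $T_0$ is large. Third, the upper bound concerns sequential tasks and plug-in planning, so it gives no new guarantee for MTTS itself.

## Appendix A: Preliminaries

Assumption 1 is in force. Put $\eta=T^{-\alpha}$ and $\operatorname{rg}(r)=\max_ar_a-\min_ar_a$.

We run all policies on one probability space: the $k$-th pull of arm $a$ returns $Y_{a,k}=r_a+\sigma\xi_{a,k}$, with i.i.d. standard normal $\xi_{a,k}$. Write $Y=(Y_{a,1})_a$, $\xi=(\xi_{a,1})_a$ and $G=(r,\xi)$. Let $\mathcal H_t$ be the history after $t$ rounds, and $n_a$ the total number of pulls of arm $a$.

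**Truncation.** If $m\in\mathcal M$, $0\le Z\le CT(1+\|G\|)$ and $|V|\le Ce^{C\|G\|}$, then
$$\mathbb E_m[|V|Z]\lesssim\mathbb E_mZ+\eta/T.\tag{1}$$
Indeed, $|V|\lesssim1$ on $\{\|G\|\le C'\ell\}$. For large $C'$, the complement contributes at most $\eta/T$, by Cauchy–Schwarz and the Gaussian tail bound.

**A baseline.** The UCB policy does not use $m$. It satisfies $\mathbb E[n_a\mid r]\le3+16\sigma^2\log T/(\max_br_b-r_a)^2$ for each suboptimal arm [14, proof of Theorem 7.1]. The differences $D_{ab}=r_a-r_b$ have bounded densities, so for $m\in\mathcal M$,
$$\mathcal R^*(m)\le\mathcal R(\mathrm{UCB},m)\le\sum_{a\ne b}\mathbb E_m\min\Big\{T|D_{ab}|,\ 3|D_{ab}|+\frac{16\sigma^2\log T}{|D_{ab}|}\Big\}\le C\ell^4.\tag{2}$$

**Alignment.** If $\pi$ pulls every arm, then $\bar\pi$ has the same pull counts. If $\pi$ misses $j$ arms, then $\bar\pi$ replaces $j$ of its pulls. Hence
$$|L_{\bar\pi}-L_\pi|\le K\operatorname{rg}(r)\,\mathbb I\{\pi\text{ misses an arm}\}.\tag{3}$$

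For $s\in\mathbb R^K$, let $\pi^s$ be the policy that runs $\pi$ but reports $Y_{a,1}+\sigma s_a$ to it in place of $Y_{a,1}$. Gradients $\nabla\mathcal R(\pi,m)$ are taken in $m$ with $\pi$ held fixed.

**Lemma 1.** *If $\mathcal R(\pi,m)\le C\ell^4$ for some $m\in\mathcal M$, then the second derivatives of $(s,m')\mapsto\mathcal R(\pi^s,m')$ are $\lesssim1$ in absolute value for $\|s\|\le1$ and $m'\in\mathcal M$. Moreover,*
$$\nabla\mathcal R(\pi_m,m)=\Sigma^{-1}\mathbb E_m[(Y-m)L_{\pi_m}].\tag{4}$$

*Proof.* A Gaussian change of measure gives
$$\mathcal R(\pi^s,m+b)=\mathbb E_m\Big[L_\pi\exp\Big(s^\top\xi-\tfrac12\|s\|^2+b^\top\Sigma^{-1}(r-m)-\tfrac12b^\top\Sigma^{-1}b\Big)\Big].$$
Differentiating and applying (1) proves the first claim. We also get $\nabla\mathcal R(\pi,m)=\Sigma^{-1}\mathbb E_m[(r-m)L_\pi]$. Since $s=0$ minimizes $\mathcal R(\pi_m^s,m)$, we have $\mathbb E_m[\xi L_{\pi_m}]=0$. Now (4) follows from $Y=r+\sigma\xi$. ∎

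## Appendix B: Optimal Policies Rarely Abandon an Arm

Let $\mu_{a,k}$ and $s_{a,k}^2$ be the conditional mean and variance of $r_a$ given $(r_b)_{b\ne a}$ and $Y_{a,1},\dots,Y_{a,k}$. Define
$$\mathcal D_{a,k}=\Big\{\max_{b\ne a}r_b>\mu_{a,k}+s_{a,k}(\ell-1)-1\Big\},\qquad S=\lceil T/\ell^3\rceil.$$

**Lemma 2.** *Let $m\in\mathcal M$ and let $\tau$ be a stopping time. Let $\pi$ be a deterministic policy that is Bayes-optimal under $\mathbb P_m$ from every history at or after $\tau$. Let $\mathcal A\in\mathcal H_\tau$ be an event on which $\tau+S\le T$ and arm $a$ has exactly $k$ pulls at time $\tau$. Then*
$$\mathbb P_m\big(\mathcal A,\ a\text{ is not pulled in }(\tau,\tau+S]\big)\le2\,\mathbb P_m(\mathcal A\cap\mathcal D_{a,k})+2\eta/T.$$

*Proof.* Call a history *regular* if $\|\mathbb E[r\mid\mathcal H_t]\|\le C_1\ell$. We have $\mathbb Ee^{c\|r\|^2}\le C$. By Jensen's inequality and a union bound, for large $C_1$ all histories are regular outside an event of probability $\eta/T$.

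*Step 1: regret on separated instances.* Let $\mathcal S$ be the event that the best arm leads all others by at least $1$, and let $L_{>t}$ be the regret of $\pi$ after time $t$. We claim that at a regular history from which $\pi$ is optimal,
$$\mathbb E[L_{>t}\mathbb I_{\mathcal S}\mid\mathcal H_t]\le C\ell^3.\tag{5}$$
The posterior covariance is at most $\Sigma$, so $\mathbb E[\operatorname{rg}(r)\mid\mathcal H_t]\le C\ell$. Choose $q=\lceil C\ell^2\rceil$ so that $q$ fresh samples per arm estimate all the means to within $1/5$, except with probability $1/T$. If fewer than $Kq$ rounds remain, (5) is immediate.

Otherwise, consider a competitor that draws these samples. If one empirical mean leads by at least $1/2$, it commits to that arm. If not, it discards the samples and runs $\pi$ from $\mathcal H_t$ until time runs out.

When the estimates are accurate, the competitor commits only to the best arm, and it always commits on $\mathcal S$. Given $r$, its fallback is an initial segment of an independent copy of the continuation of $\pi$. Regret per round is nonnegative, so the competitor's conditional regret is at most
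$$(Kq+1)\,\mathbb E[\operatorname{rg}(r)\mid\mathcal H_t]+\mathbb E[L_{>t}\mathbb I_{\mathcal S^c}\mid\mathcal H_t].$$
By optimality this is at least $\mathbb E[L_{>t}\mid\mathcal H_t]$, which proves (5).

*Step 2: iteration over blocks.* Write $\mathcal D=\mathcal D_{a,k}$, and put
$$J=\lceil(\alpha+1)\log_2T\rceil,\qquad S'=\lfloor S/J\rfloor\ge cT/\ell^5,\qquad t_j=\tau+jS'.$$
For $0\le j\le J$, let $E_j$ be the event that:

- $\mathcal A$ holds and arm $a$ is not pulled in $(\tau,t_j]$;
- for all $i\le j$, the history $\mathcal H_{t_i}$ is regular and $\mathbb P(\mathcal D\mid\mathcal H_{t_i})\le1/2$.

For $j<J$, let $U_j$ be the event that arm $a$ is not pulled in $(t_j,t_{j+1}]$.

Let $\mathcal G$ be generated by $Y_{a,1},\dots,Y_{a,k}$ and by the means and rewards of all other arms. Until the $(k+1)$-th pull of arm $a$, the history is a function of these variables. Hence $E_j\cap U_j\cap\mathcal D^c\in\mathcal G$. The residual $\zeta=(r_a-\mu_{a,k})/s_{a,k}$ is standard normal and independent of $\mathcal G$.

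On $E_j\cap U_j\cap\mathcal D^c\cap\{\zeta\ge\ell-1\}$, arm $a$ leads by at least $1$, so $L_{>t_j}\ge S'$. By (5),
$$S'\,\mathbb P(\zeta\ge\ell-1)\,\mathbb P(E_j\cap U_j\cap\mathcal D^c)\le C\ell^3\,\mathbb P(E_j).$$
Since $\mathbb P(\zeta\ge\ell-1)\ge ce^\ell/(\ell T)$, for large $T$ we obtain
$$\mathbb P(E_{j+1})\le2\,\mathbb P(E_{j+1}\cap\mathcal D^c)\le C\ell^9e^{-\ell}\,\mathbb P(E_j)\le\tfrac12\mathbb P(E_j).$$
Thus $\mathbb P(E_J)\le\eta/T$.

If the event in the lemma occurs and $E_J$ does not, then either some history is irregular or $\mathbb P(\mathcal D\mid\mathcal H_{t_j})>1/2$ for some $j\le J$. Stopping at the first such $j$ shows that the latter occurs together with $\mathcal A$ with probability at most $2\,\mathbb P(\mathcal A\cap\mathcal D)$. ∎

**Lemma 3.** *For $m,m'\in\mathcal M$, we have $\mathbb P_{m'}(\pi_m\text{ misses an arm})\lesssim\eta$.*

*Proof.* First let $m'=m$, and apply Lemma 2 with $\tau=k=0$. The event $\mathcal D_{a,0}$ requires $r_b-\mu_{a,0}>\sqrt{v_a}\,\ell-C$ for some $b\ne a$. This Gaussian variable has bounded mean and variance $\operatorname{Var}(r_a-r_b)-v_a\le v_a/\alpha$. Hence $\mathbb P_m(\mathcal D_{a,0})\le Ke^{-\alpha(\ell-C)^2/2}\lesssim\eta$. For general $m'$, apply (1) with $V=d\mathbb P_{m'}/d\mathbb P_m$. ∎

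## Appendix C: Proofs of the Upper Bounds

### C.1 Proof of Theorem 1(a)

By (1), (3) and Lemma 3, for $m,m'\in\mathcal M$,
$$\mathbb E_{m'}\big[(1+\|Y\|)\,|L_{\bar\pi_m}-L_{\pi_m}|\big]\lesssim\eta.\tag{6}$$
This gives $W(m)-\mathcal R^*(m)\lesssim\eta$. In particular, $W(m)\lesssim1$.

Let $y=m+\Sigma(\Sigma+\sigma^2I)^{-1}(Y-m)$ be the posterior mean after the alignment period. Let $\omega(y)$ be the least conditional expected total regret of an aligned policy given $Y$. The posterior depends on $m$ only through $y$, so the function $\omega$ does not depend on $m$.

We have $W(m)=\mathbb E_m\omega(y)$, where $y\sim\mathcal N\big(m,\Sigma(\Sigma+\sigma^2I)^{-1}\Sigma\big)$. Differentiating this density and using (1) gives
$$\nabla W(m)=\Sigma^{-1}\mathbb E_m[(Y-m)\,\omega(y)],\qquad\|\nabla^2W(m)\|\lesssim1.\tag{7}$$

Put $Z=\mathbb E_m[L_{\bar\pi_m}\mid Y]-\omega(y)\ge0$. Since $W\ge\mathcal R^*$, (6) gives $\mathbb E_mZ\lesssim\eta$. By (4) and (7),
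$$\Sigma\big(\nabla\mathcal R(\pi_m,m)-\nabla W(m)\big)=\mathbb E_m[(Y-m)(L_{\pi_m}-L_{\bar\pi_m})]+\mathbb E_m[(Y-m)Z].$$
Bounding the first term by (6) and the second by (1) yields
$$\|\nabla\mathcal R(\pi_m,m)-\nabla W(m)\|\lesssim\eta.\tag{8}$$

Now let $F=\mathcal R(\pi_{\hat m},\cdot)-\mathcal R(\pi_m,\cdot)$. Then $F(\hat m)\le0$, and $\|\nabla^2F\|\lesssim1$ on $\mathcal M$ by Lemma 1. Also,
$$\begin{aligned}\nabla F(\hat m)={}&[\nabla\mathcal R(\pi_{\hat m},\hat m)-\nabla W(\hat m)]+[\nabla W(\hat m)-\nabla W(m)]\\&+[\nabla W(m)-\nabla\mathcal R(\pi_m,m)]+[\nabla\mathcal R(\pi_m,m)-\nabla\mathcal R(\pi_m,\hat m)].\end{aligned}$$
By (7), (8) and Lemma 1, its norm is $\lesssim\eta+\|\hat m-m\|$. Taylor's theorem gives the stated bound on $F(m)$. ∎

### C.2 Proof of Theorem 2

The function $m\mapsto\log p(H\mid m)$ is a concave quadratic. Write its Hessian as $-J_H$. If every arm is pulled, then
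$$J_H=\big(\Sigma+\sigma^2\operatorname{diag}(1/n_a)\big)^{-1}\succeq cI.$$
By Lemma 3, this happens with probability at least $1/2$ for every $\pi_{\hat m}$ with $\hat m\in\mathcal M$ and every true mean in $\mathcal M$. Under such a policy, for $m,m'\in\mathcal M$,
$$\mathbb E_m\sqrt{\frac{p(H\mid m')}{p(H\mid m)}}=\mathbb E_{(m+m')/2}\exp\Big(-\tfrac18(m'-m)^\top J_H(m'-m)\Big)\le1-c\|m'-m\|^2.$$

Define
$$Q_i=\frac1{|\mathcal F|}\sum_{f\in\mathcal F}\prod_{j\le i}\sqrt{\frac{p(H_j\mid f(x_j))}{p(H_j\mid m_j)}},\qquad Q_0=1.$$
Condition on the earlier tasks and on $x_i$. By Jensen's inequality, the conditional mean of $\log(Q_i/Q_{i-1})$ is at most
$$-c\sum_fw_i(f)\|f(x_i)-m_i\|^2\le-c\|\hat m_i-m_i\|^2.$$

For a lower bound on $Q_N$, keep only the $\varepsilon$-close candidate. The Kullback–Leibler divergence between the two laws of a task history is at most that between the two priors, which is at most $C\varepsilon^2$. Hence $\mathbb E\log Q_N\ge-\log|\mathcal F|-CN\varepsilon^2$, and so
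$$\sum_i\mathbb E\|\hat m_i-m_i\|^2\le C\mathcal E.$$
Summing Theorem 1(a) over tasks and applying Cauchy–Schwarz proves the first bound.

The aligned variant pulls every arm, so the same estimation bound holds for it. By (6), it loses an additional $\lesssim\eta$ per task. Since $\|\hat m_i-m_i\|\le C$, the second bound follows. ∎

## Appendix D: Proofs of the Lower Bounds

We now impose Assumption 2 and rescale so that $\sigma_1=1$. In D.1–D.3, unmarked expectations are taken under $m=0$. Put
$$D=r_1-r_2,\qquad v=1-\rho^2,\qquad\gamma=\frac1{1-\rho},\qquad z=\sqrt\alpha\,\ell.$$
Then $(1-\rho)z=\sqrt v\,\ell$ and $e^{-z^2/2}=\eta$. Every policy has $L_\pi=TD^+-Dn_1$, and
$$\frac12\sum_\pm\mathcal R(\pi,\pm hu)=e^{-\gamma h^2}\,\mathbb E[\cosh(\gamma hD)L_\pi].\tag{9}$$
By symmetry, $\mathcal R^*(hu)=\mathcal R^*(-hu)$. Let $g(h)$ be the minimum of (9) over $\pi$, minus $\mathcal R^*(hu)$. We must show that $g(h)\gtrsim h^2+\eta h$.

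For some $c_1\in(0,1]$ and any fixed $C$,
$$\mathbb P(Y_{1,1}\ge z,\ r_2\ge z-C)+\mathbb P(Y_{1,1}\le1,\ r_1\ge z-C)\lesssim\eta T^{-c_1}.\tag{10}$$
To see this, note that $\operatorname{Var}(r_2+tY_{1,1})<(1+t)^2$ and $\operatorname{Var}(r_1-tY_{1,1})<1$ for a small fixed $t>0$. Then apply the Gaussian tail bound to these two variables.

### D.1 The cost of the alignment period

**Lemma 4.** $W(0)-\mathcal R^*(0)\gtrsim\eta$.

*Proof.* Let $\pi^{\rm al}$ pull arms $1$ and $2$ and then act optimally. Put $k_0=\lceil\ell^2\rceil$, and let $\bar Y_k$ be the average of $Y_{1,1},\dots,Y_{1,k}$. Let $\nu$ be the first $k$ with $\bar Y_k<z+1$, and let $\mathcal C=\{\nu>k_0\}$.

Define a policy $\pi'$ that first pulls arm $1$ exactly $\min(\nu,k_0)$ times. On $\mathcal C$, it keeps pulling arm $1$ until the end. Off $\mathcal C$, it simulates $\pi^{\rm al}$ from the start until time runs out, answering the first $\nu$ requests for arm $1$ with the stored rewards.

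*Gain on $\mathcal C$.* Here $L_{\pi'}=TD^-$ and $L_{\pi^{\rm al}}\ge D^+$. Condition on the first $k_0$ rewards of arm $1$. On $\mathcal C$, the variable $D$ is Gaussian with mean at least
$$(1-\rho)(z+1)\frac{k_0}{k_0+\sigma^2}\ge\sqrt v\,\ell+\frac{1-\rho}2$$
and variance at most $v+C/\ell^2$. Its mean is therefore at least $\ell$ standard deviations, so the conditional mean of $TD^-$ is at most $C$. The conditional expected gain is at least $\sqrt v\,\ell-C\ge1$.

The random walk $\sum_{j\le k}(1+\sigma\xi_{1,j})$ has positive drift, so it stays nonnegative forever with positive probability. Hence
$$\mathbb P(\mathcal C)\ge c\,\mathbb P(r_1\ge z+2)\gtrsim\eta.$$

*Loss off $\mathcal C$.* Let $n_1$ refer to $\pi^{\rm al}$. The two policies have equal pull counts unless $n_1<\nu\le k_0$, in which case their regrets differ by at most $k_0|D|$.

Let $\tau_k$ be the later of round $2$ and the time of the $k$-th pull of arm $1$ by $\pi^{\rm al}$. Suppose $n_1<\nu\le k_0$. Since $(T-2-k_0)/k_0\ge S$, the pigeonhole principle gives some $1\le k<\nu$ such that $\tau_k$ is followed by $S$ rounds without arm $1$.

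For each $1\le k<k_0$, apply Lemma 2 to arm $1$ with
$$\mathcal A=\{\tau_k+S\le T,\ Y_{1,1}\ge z,\ \bar Y_k\ge z\}.$$
With $\lambda=\sigma^2/(\sigma^2+kv)$, we have
$$\mu_{1,k}=\lambda\rho r_2+(1-\lambda)\bar Y_k,\qquad s_{1,k}=\sqrt{\lambda v}\le1,\qquad s_{1,k}\,\ell\ge\lambda(1-\rho)z.$$
On $\mathcal A\cap\mathcal D_{1,k}$, it follows that $(1-\lambda\rho)r_2>(1-\lambda\rho)z-2$. Hence $r_2\ge z-2/(1-|\rho|)$.

By (10) and a union bound over $k$, we get $\mathbb P(n_1<\nu\le k_0)\lesssim\eta T^{-c_1}$. By (1), the expected loss is also $\lesssim\eta T^{-c_1}$. For large $T$, this is less than half the gain. ∎

### D.2 The linear term

**Lemma 5.** $\nabla\mathcal R(\pi_0,0)=-\kappa u$ *with* $\kappa\gtrsim\eta$.

*Proof.* By symmetry and the tie-breaking rule, $\pi_0$ starts with arm $1$. Put
$$\Gamma=\mathbb E[\omega(y)-L_{\pi_0}\mid Y_{1,1}].$$
Then $\Gamma\ge0$, because $\pi^{\rm al}$ also starts with arm $1$ and $\pi_0$ continues optimally. Lemma 4 gives $\mathbb E\Gamma\gtrsim\eta$. Since $\omega(y)\le\mathbb E[L_{\bar\pi_0}\mid Y]$, (3) gives
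$$\Gamma\le\mathbb E\big[2|D|\,\mathbb I\{\pi_0\text{ misses arm }2\}\mid Y_{1,1}\big].$$

Apply Lemma 2 with $a=2$, $k=0$, $\tau=1$ and $\mathcal A=\{Y_{1,1}\le1\}$. Here $\mu_{2,0}=\rho r_1$, so $\mathcal D_{2,0}\subset\{r_1\ge z-C\}$. By (10) and (1),
$$\mathbb E[(1-Y_{1,1})^+\Gamma]\lesssim\eta T^{-c_1}.$$
Consequently,
$$\mathbb E[Y_{1,1}\Gamma]\ge\mathbb E\Gamma-\mathbb E[(1-Y_{1,1})^+\Gamma]\gtrsim\eta.$$

The function $\omega$ is unchanged by swapping the coordinates or by adding a constant to both. Hence $\omega(-y)=\omega(y)$ and $\mathbb E[Y_{1,1}\omega(y)]=0$. It follows that $\mathbb E[Y_{1,1}L_{\pi_0}]=-\mathbb E[Y_{1,1}\Gamma]$.

Finally, $\mathcal R(\pi_0,t\mathbf 1)\ge\mathcal R^*(t\mathbf 1)=\mathcal R(\pi_0,0)$ for all real $t$. The gradient is therefore orthogonal to $\mathbf 1$ and has the form $-\kappa u$. Multiplying (4) by $\Sigma$ and taking the first coordinate gives $(1-\rho)\kappa=\mathbb E[Y_{1,1}\Gamma]$. ∎

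Lemmas 1 and 5 give $\mathcal R^*(hu)\le\mathcal R^*(0)-2\kappa h+e^{C\ell}h^2$. Since $\cosh\ge1$, the quantity (9) is at least $(1-\gamma h^2)\mathcal R^*(0)$. With (2), this yields
$$g(h)\ge2\kappa h-e^{C\ell}h^2.\tag{11}$$

### D.3 The quadratic term

**Lemma 6.** $g(h)\gtrsim h^2$ *for* $0<h\le B$.

*Proof. Step 1: a monotone minimizer.* Minimizing (9) amounts to maximizing $\mathbb E[\psi(D)n_1]$, where $\psi(D)=D\cosh(\gamma hD)$ is increasing. The state of this dynamic program consists of the counts $(k_1,k_2)$ and the posterior mean $\delta$ of $D$. A pull adds to $\delta$ an independent centered Gaussian whose variance depends only on the counts and the arm.

Let $\Delta_{k_1,k_2}(\delta)$ be the value of pulling arm $1$ minus the value of pulling arm $2$. In the last round it is the posterior mean of $\psi(D)$, which is increasing in $\delta$. In earlier rounds, pulling $1$ then $2$ has the same value as pulling $2$ then $1$. This gives Berry's recursion
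$$\Delta_{k_1,k_2}(\delta)=\mathbb E\,\Delta^+_{k_1+1,k_2}(\delta+\zeta_1)-\mathbb E\,\Delta^-_{k_1,k_2+1}(\delta+\zeta_2),$$
where $\zeta_1,\zeta_2$ are the two increments. By induction, every $\Delta_{k_1,k_2}$ is nondecreasing. Let $\pi$ be the minimizer that pulls arm $1$ exactly when $\Delta\ge0$.

For fixed counts, let $P=\Sigma^{-1}+\sigma^{-2}\operatorname{diag}(k_1,k_2)$. The coefficient in $\delta$ of the sum of the rewards of arm $1$ is $(P_{22}+P_{12})/(\sigma^2\det P)>0$.

It follows that *raising the partial sums of $(Y_{1,k})_k$ cannot decrease $n_1$*. Indeed, whenever the two runs have equal counts and the original run pulls arm $1$, so does the modified run.

*Step 2: the first reward matters.* Put $I_j=\mathbb I\{n_1>j\}$, $n=\lceil\ell^5\rceil$ and $q(r)=\mathbb E[I_n\mid r]$. The quantity $\mathbb E[\xi_{1,k}I_j\mid r]$ is the derivative of $\mathbb E[I_j\mid r]$ under a shift of $\xi_{1,k}$. By Step 1, it is nonnegative. It is largest for $k=1$, because shifting the first reward shifts every partial sum.

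The indicator $I_n$ depends on the rewards of arm $1$ only through the first $n$. Thus $\partial_1q=\sigma^{-1}\sum_{k\le n}\mathbb E[\xi_{1,k}I_n\mid r]$, and
$$0\le\partial_1q\le\min\Big\{\frac{\sqrt n}\sigma,\ \frac n\sigma\,\mathbb E[\xi_{1,1}I_n\mid r]\Big\}.\tag{12}$$

Comparing $\pi$ with UCB in (9) gives $\mathbb EL_\pi\le C\ell^4$. Since $2n\le T$, we also have $L_\pi\ge n|D|\,|I_n-\mathbb I\{D>0\}|$. Splitting at $|D|=\ell^{-1/2}$ gives $\mathbb E|I_n-\mathbb I\{D>0\}|\le C\ell^{-1/2}$.

Let $\varphi_0$ be the density of $D$ at $0$. Gaussian integration by parts and Cauchy–Schwarz give
$$\mathbb E\,\partial_1q=\mathbb E[(\Sigma^{-1}r)_1I_n]=\mathbb E[(\Sigma^{-1}r)_1\mathbb I\{D>0\}]+O(\ell^{-1/4})=\varphi_0+O(\ell^{-1/4})\ge\frac{\varphi_0}2.$$
By (12), the region $|D|\le\sigma/(8\sqrt n)$ contributes at most $\varphi_0/4$ to this expectation. So $\mathbb E[D^2\partial_1q]\ge c/n$. Using (12) again, together with $n_1=\sum_{j\ge0}I_j$, we get
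$$\mathbb E[\xi_{1,1}n_1\mid r]\ge0,\qquad\mathbb E[D^2\xi_{1,1}n_1]\ge c/n^2.\tag{13}$$

*Step 3: an oracle can use the sign.* Define
$$F(s)=\tfrac12\big[\mathcal R(\pi^{(s,0)},hu)+\mathcal R(\pi^{(-s,0)},-hu)\big].$$
Then $F(s)\ge\mathcal R^*(hu)$ for all $s$, and $F(0)=\mathcal R^*(hu)+g(h)$. By (13) and the inequality $D\sinh(\gamma hD)\ge\gamma hD^2$,
$$F'(0)=-e^{-\gamma h^2}\,\mathbb E[D\sinh(\gamma hD)\,\xi_{1,1}n_1]\le-ch/n^2.$$
Lemma 1 gives $|F''|\le\Lambda=e^{C\ell}$ on $[0,1]$. Taking $s=ch/(n^2\Lambda)\le1$ yields
$$g(h)\ge F(0)-F(s)\ge\frac{c^2h^2}{2n^4\Lambda}\gtrsim h^2.\qquad∎$$

**Proof of Theorem 1(b).** By (11) and Lemma 6, $2\kappa h\le g(h)+e^{C\ell}h^2\lesssim g(h)$. With Lemmas 5 and 6, this gives $g(h)\gtrsim h^2+\eta h$. The second claim is Lemma 4. ∎

### D.4 Proofs of Theorem 3 and the corollaries

**Theorem 3.** Draw the $d$ signs of $f^*$ independently and uniformly. Fix a task $i$. Condition on $x_i$ and on all signs except the one at $x_i$.

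Let $U$ collect the algorithm's random seed and the metadata, means and noise variables of all other tasks. Given the remaining sign, $U$ is independent of the means and noise of task $i$. Given $U$, the algorithm acts on task $i$ as a single-task policy.

Let $P_+$ and $P_-$ be the laws of $U$ under the two signs. For small $c_0$,
$$\mathrm{KL}(P_+\|P_-)=\frac{4\gamma h^2(N-1)}d\le\frac12.$$
Pinsker's inequality gives $\int\min(dP_+,dP_-)\ge1/2$. The excess regret of a single-task policy is nonnegative under each sign, so the average excess regret on task $i$ is at least $g(h)/2$. Summing over $i$ and choosing a sign vector that attains the average proves the first claim.

If the algorithm is aligned and $f^*=0$, the same conditioning shows that each task has Bayes regret at least $W(0)$. Lemma 4 proves the second claim. ∎

**Corollary 1.** The admissible functions form a ball of radius $B$, in the supremum norm, in a space of dimension at most $d$. This ball has an $\varepsilon$-net of size at most $(1+2B/\varepsilon)^d$. Taking $\varepsilon=\sqrt{d/N}$ gives $\mathcal E\le C\tilde d$ in Theorem 2, which does not need Assumption 2.

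For the lower bounds, let $x$ be uniform on $[d]$, and let $\phi(x,1)=-\phi(x,2)$ be the $x$-th basis vector. Apply Theorem 3 with $h=\min\{B,c_0\}\sqrt{d/N}$, using $\theta\in\{\pm h\}^d$ and $\theta=0$. ∎

**Corollary 2.** The class has $\varepsilon$-nets in the supremum norm of log-cardinality $O(\varepsilon^{-p/\beta})$ [15]. Theorem 2 with $\varepsilon=N^{-\beta/(2\beta+p)}$ gives the upper bound.

For the lower bound, let $k=\lceil N^{1/(2\beta+p)}\rceil$ and take a grid of $d=k^p$ points with spacing $1/k$. Put $h=\min\{B,c_0,1/2\}\,k^{-\beta}$, so that $h\le c_0\sqrt{d/N}$. Every assignment of the values $\pm hu$ is $\beta$-Hölder on the grid. It extends to a member of the class by McShane's extension and clipping to $[-B,B]$. Theorem 3 gives the stated rate. ∎
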